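# Sharp Limits on Degree Heterogeneity for the Eigengap Ratio Test in Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigengap ratio test of Wu et al. (2024) determines the number $K$ of communities in a network. Its critical values come from a Gaussian matrix and are intended to serve for every block model. We determine exactly how unequal the expected degrees may be before this calibration can fail. We assume that the edge probabilities have a common order $\rho$ with $n^{-1/2+\epsilon}\le\rho\to0$, that $K$ and the search range are fixed, and that the $K$ signal eigenvalues are positive and of order $n\rho$. In the degree-corrected mixed membership model, the size tends to the nominal level if the ratio of the largest to the smallest expected degree stays strictly below $\sec^2(\pi/2^{K+1})$. For every larger bound on this ratio, we construct networks on which the size tends to one. With five communities, a variation of 0.25% in the expected degrees is enough. We also find the exact threshold for the degree-corrected stochastic block model. The examples can be chosen to satisfy the assumptions of the latest null limit theorem for the test, which therefore needs a further condition. Under either of two explicit conditions on the edge variances, we extend the calibration to $K=o(\sqrt{n\rho})$.

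**KEY WORDS:** Block Models; Degree Heterogeneity; Eigengap Ratio Test; Lower Bound; Tracy–Widom Distribution

## 1 INTRODUCTION

Block models are the standard description of community structure, and fitting one begins with a choice of the number of communities; see Bickel and Sarkar (2016), Lei (2016) and Jin et al. (2023). We observe a symmetric $n\times n$ adjacency matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. The number of communities $K$ is the rank of $P$. We study two models, each with degree parameters $\omega_i>0$ and a symmetric $K\times K$ matrix $Q$ of nonnegative entries.

**(a) The degree-corrected mixed membership model (DCMM).** Here $P_{ij}=\omega_i\omega_j\pi_i^\top Q\pi_j$, where each $\pi_i$ is a probability vector (Jin et al., 2024).

**(b) The degree-corrected stochastic block model (DCSBM).** This is the special case in which every $\pi_i$ is a coordinate vector (Karrer and Newman, 2011).

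Building on an idea of Onatski (2009), Wu et al. (2024) proposed testing $K=K_0$ by a ratio of two eigengaps of $A$. The ratio cancels the unknown location and scale of the spectral edge, so no model has to be fitted. They state a Tracy–Widom null limit for $n^{2/3}\rho\to\infty$ and $K=O(n^{1/12-\psi})$, where $\rho$ is the order of the edge probabilities. The revised version (Wu et al., 2026) states it for $n^{1/3}\rho/K^2\to\infty$. Neither version places a numerical bound on the degree ratio
$$
\Delta(P)=\frac{\max_i\sum_{j\ne i}P_{ij}}{\min_i\sum_{j\ne i}P_{ij}} .
$$

To our knowledge, earlier results do not say how large $\Delta(P)$ may be. First, the Tracy–Widom theorems for sparse graphs of Erdős et al. (2012), Lee and Schnelli (2018) and Hwang et al. (2020) require the variances to have equal row sums. Second, the general theorem of Alt et al. (2020) concerns dense matrices with bounded mean, and assumes that the solution of a self-consistent equation is bounded. Ajanki et al. (2019, Section 11.2) showed that a small atypical block can violate this assumption. Third, in a homogeneous graph, a node with more than twice the mean degree creates an outlying eigenvalue (Nadakuditi and Newman, 2013; Alt et al., 2021). This last fact explains the value 2 that we obtain for $K=1$.

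In this paper, we find the critical degree ratio for every fixed $K$, in the sparse setting of Section 2. It approaches 1 exponentially fast; see Table 1.

**Table 1.** Critical values of $\Delta(P)$ under the assumptions of Theorem 2. Below them the asymptotic size is the nominal level. Above them it can be one.

| Model | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| DCMM | 2 | 1.1716 | 1.0396 | 1.0097 | 1.0024 |
| DCSBM | 2 | 1.6569 | 1.1414 | 1.0370 | 1.0095 |

The construction is a chain of communities, each much smaller than its predecessor. Every community keeps almost as many edges inside itself as it can without moving the spectral edge. This roughly doubles the effect of a small excess in degree at each link of the chain. A few nodes at the end of the chain then produce outlying eigenvalues, although their degrees are ordinary. A Perron–Frobenius argument shows that no other arrangement of $K$ communities does better.

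The thresholds are worst-case statements. The communities in our examples all have size of order $n$, but their proportions are very unequal.

## 2 METHOD AND THEORETICAL PROPERTIES

### 2.1 Hypothesis Testing

Consider $H_0:K=K_0$ against $H_1:K_0<K\le K_{\max}$. As in the theory of Wu et al. (2026), $m=K_{\max}-K_0\ge1$ is fixed, except in Section 3.3. With eigenvalues in decreasing order, the statistic is
$$
T=\frac{\lambda_{K_0+1}(A)-\lambda_{K_0+m+1}(A)}{\lambda_{K_0+m+1}(A)-\lambda_{K_0+m+2}(A)} .
$$
Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/n$. Let $T_W$ be the same ratio with $W$ in place of $A$ and $K_0=0$. The test rejects when $T$ exceeds the upper $\alpha$-quantile $c_\alpha$ of $T_W$.

### 2.2 The Critical Degree Ratios

For the DCMM, define
$$
\Delta^*=\sec^2\!\big(\pi/2^{K+1}\big). \tag{2.1}
$$
For the DCSBM, define $\Delta^*=2$ if $K=1$ and $\Delta^*=4\sqrt2-4$ if $K=2$. For $K\ge3$, define $\Delta^*=1+s^2$, where $s>0$ solves
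$$
(1+s^2)\big\{1+2s\cot(\pi/2^{K-1})\big\}=2. \tag{2.2}
$$

Throughout, $\rho=\rho_n\le1$, and $c,C$ denote positive constants. We use the following conditions.

- **(C1)** $c\rho\le P_{ij}\le\min(C\rho,1-c)$ for all $i,j$.
- **(C2)** $P$ is positive semidefinite of rank $K$, and $\lambda_K(P)\ge cn\rho/K$.

For $\rho\to0$, these are the structural conditions of Wu et al. (2026), with positive semidefiniteness added. Section 3.2 shows why the signs of the eigenvalues matter.

### 2.3 A Lower Bound

**Theorem 1.** *Fix $K$, one of the two models, a number $\Delta>\Delta^*$, and real numbers $x_1\ge\dots\ge x_{m+2}$. Let $\rho\to0$ with $n\rho/\log^4n\to\infty$. For large $n$, the model contains matrices $P$ satisfying (C1), (C2) and $\Delta(P)\le\Delta$ such that*
$$
\lambda_{K+j}(A)/\sqrt{n\rho}\ \to\ z_0+bx_j\quad\text{in probability},\qquad 1\le j\le m+2,
$$
*for some constants $z_0,b>0$. In particular, for $x=(1,0,\dots,0)$, we have $T\to\infty$ in probability under $H_0$, and the size of the test tends to one.*

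With $\rho=n^{-1/4}$, these networks satisfy the assumptions of Theorem 1 of Wu et al. (2026), but not its conclusion.

**Remark 1.** Another eigengap statistic cannot repair the failure. Consider any fixed rejection region for $(\lambda_{K+1}(A),\dots,\lambda_{K+m+2}(A))$ that is invariant under changes of location and scale. If it contains a neighborhood of some decreasing vector $x$, then Theorem 1 with this $x$ gives asymptotic size one.

### 2.4 Asymptotic Null Distribution

The next theorem shows that $\Delta^*$ cannot be lowered.

**Theorem 2.** *Fix $K$ and $\epsilon>0$, and let $n^{-1/2+\epsilon}\le\rho\to0$. Suppose that $P$ belongs to one of the two models, satisfies (C1) and (C2), and has $\limsup_n\Delta(P)<\Delta^*$. Then, under $H_0$,*
$$
\sup_x\big|\mathbb P(T\le x)-\mathbb P(T_W\le x)\big|\to0, \tag{2.3}
$$
*and the size of the test tends to $\alpha$.*

We also give two criteria that involve neither a block model nor a fixed $K$. They use the following condition.

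- **(C3)** For some $L_n\to\infty$, no eigenvalue of $P$ has absolute value in $[\sqrt{n\rho}/L_n,\ L_n\sqrt{n\rho}]$.

Let $K_+$ be the number of eigenvalues of $P$ above $L_n\sqrt{n\rho}$. Put $v_{ij}=P_{ij}(1-P_{ij})$ and $\bar v_j=n^{-1}\sum_iv_{ij}$.

**Theorem 3.** *Assume (C1), (C3) and $\rho\ge n^{-1/2+\epsilon}$. Suppose that either*

*(i) $\limsup_n\max_{i,j}v_{ij}/\bar v_j<2$, or*

*(ii) $\max_j\bar v_j/\min_j\bar v_j\to1$.*

*Then (2.3) holds for $K_0=K_+$.*

Condition (C2) with $K=o(\sqrt{n\rho})$ implies (C3) with $K_+=K$. Thus, under (i) or (ii), dense networks may have $K=o(n^{1/2})$, compared with $o(n^{1/6})$ in Wu et al. (2026). Both criteria are sharp. The example of Theorem 1 with $K=1$ shows that the constant 2 in (i) cannot be raised. Since $\Delta^*\to1$ as $K\to\infty$, no fixed bound above 1 can replace (ii).

## 3 EXAMPLES

### 3.1 A Network with Two Communities

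For $K=2$, the construction is close to the following network, with degrees measured in units of $n\rho$. A large community has degree 1. A much smaller community has degree $4-2\sqrt2\approx1.17$, of which $0.34$ stays inside it and $0.83$ goes to the large community.

In the DCMM, a node attached almost entirely to the small community creates an outlier once its degree exceeds $1.17$. In the DCSBM, that node must divide its edges as the small community does, and it needs degree $1.66$.

### 3.2 Planted Partition Networks

Take $K$ equal communities with edge probabilities $a\rho$ within and $b\rho$ between communities, where $a\ne b$ are constants. Assume (C1) and $\rho\ge n^{-1/2+\epsilon}$. Criterion (ii) holds, and $P$ has the eigenvalue $n\rho(a-b)/K$ with multiplicity $K-1$. Theorem 3 gives three conclusions.

- If $a>b$ and $K=o(\sqrt{n\rho})$, the test is correctly calibrated.
- If $K/\sqrt{n\rho}\to\infty$, then $K_+=1$. The false hypothesis $K=1$ is accepted with probability tending to $1-\alpha$, so sequential testing cannot go beyond the order $\sqrt{n\rho}$.
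- If $a<b$ and $K=2$, then again $K_+=1$, and the power against $K_0=1$ tends to $\alpha$.

### 3.3 A Diverging Search Range

Wu et al. (2024) take $K_{\max}$ of order $n^{2/5}$. This choice does not remove the failure.

**Proposition 1.** *Let $K=K_0=1$, $K_{\max}=\lfloor n^{2/5}\rfloor$, $\rho\to0$ and $n^{2/3}\rho\to\infty$. For every $\Delta>2$, there are matrices $P$ satisfying (C1), (C2) and $\Delta(P)\le\Delta$ for which the size tends to one.*

## 4 CONCLUDING REMARKS

Three questions remain open here. The first is the null distribution at $\Delta(P)=\Delta^*$. The second is whether Theorem 2 extends below $\rho=n^{-1/2}$, where Theorem 1 still holds. The third is the critical degree ratio in dense networks, where the edge variances are no longer proportional to $P$.

## SUPPLEMENTARY MATERIAL

Section S.1 gives notation and cited results. Section S.2 proves the lemma that identifies $\Delta^*$. Section S.3 proves Theorem 1 and Proposition 1. Sections S.4 and S.5 prove Theorems 2 and 3.

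### S.1 Notation and Cited Results

Put $q=\sqrt{n\rho}$ and $H=(A-\mathbb EA)/q$. Vectors are multiplied entrywise and identified with diagonal matrices. We write $\bar x$ for the average of the entries of $x$, and $r(\cdot)$ for the spectral radius.

An event holds *with high probability* if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$ if, for every $\varepsilon>0$, $|X|\le n^\varepsilon Y$ with high probability. Let $\mathbf a$ be the limit in law of $n^{2/3}(\lambda_j(W)-2)_{j\le m+2}$. It has a joint density.

For a symmetric matrix $S$ with $0\le S_{ij}\le C/n$, consider the equation
$$
1/g_i+(Sg)_i=z,\qquad 1\le i\le n, \tag{S.1}
$$
and define
$$
E_+(S)=\inf_{x>0}\max_i\{1/x_i+(Sx)_i\}.
$$

**(F1)** For $\operatorname{Im}z>0$, (S.1) has a unique solution $g(z)$ with $\operatorname{Im}g<0$. It has the form $g_i(z)=\int(z-x)^{-1}\mu_i(dx)$, with probability measures $\mu_i$ supported in $[-E_+,E_+]$ (Ajanki et al., 2019; Lehner, 1999).

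Let $X$ be symmetric with independent centered entries of variances $S_{ij}$, either Gaussian or bounded by $o(\log^{-2}n)$. Fix $\varepsilon>0$, bounded deterministic weights $a_i$, and a real $z\ge E_++2\varepsilon$. With probability tending to one,
$$
\|X\|\le E_++\varepsilon,\qquad \Big|\frac1n\sum_ia_i\{(z-X)^{-1}_{ii}-g_i(z)\}\Big|\le\varepsilon .
$$
In the Gaussian case this holds with high probability.

The norm bound, and the convergence of the expected resolvent at nonreal $z$, are in Bandeira et al. (2023, Section 2) and Brailovskaya and van Handel (2024, Section 2). The weighted trace concentrates by bounded differences over rows, and the norm bound permits passage to real $z$.

**(F2)** Let $n/2\le N\le n$, let $W_{11}$ be an $N\times N$ principal block of $W$, and fix $t>0$. Let $Y$ be deterministic and symmetric with $\|Y\|\le C$. Suppose that some $\xi\ge\lambda_1(Y)+c$ satisfies
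$$
\frac tn\operatorname{tr}(\xi-Y)^{-2}=1,\qquad\text{and put}\qquad \mathcal E=\xi+\frac tn\operatorname{tr}(\xi-Y)^{-1}. \tag{S.2}
$$
Set $\hat X=Y+\sqrt tW_{11}$. For deterministic unit vectors $u$, $|E-\mathcal E|\le n^{-2/3}$ and $n^{-2/3}\le\eta\le1$,
$$
u^\top\{(\hat X-E-\mathrm i\eta)^{-1}-(Y-\xi)^{-1}\}u\prec\sqrt\eta .
$$
Moreover, the law of $n^{2/3}(\lambda_j(\hat X)-\mathcal E)_{j\le m+2}$ is asymptotically that of $\tau\mathbf a$, for some $\tau=\tau(Y)\in[c,C]$. Both statements are uniform in $Y$.

This is the deformed GOE case of Alt et al. (2020, Theorems 2.6 and 2.11). Up to a negligible $1/n$ term in their equation, their deterministic approximation is $(Y-w)^{-1}$, where $w+(t/n)\operatorname{tr}(w-Y)^{-1}=z$. The left side has a nondegenerate critical point at $\xi$. Hence $|w-\xi|\le C|z-\mathcal E|^{1/2}$, and their boundedness and square-root assumptions hold.

**Lemma 1.** *(i) If all $S_{ij}>0$, then (S.1) has a positive solution $g_*$ at $z=E_+$ with $r(g_*^2S)=1$. If $\sigma_i$ are the row sums of $S$, then $2\sqrt{\min_i\sigma_i}\le E_+\le2\sqrt{\max_i\sigma_i}$.*

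*(ii) Suppose that $0<x\le C$ solves (S.1) at a real $z\le C$, and that $r(x^2S)\le1-c$. Then $E_+\le z-c'$ for a constant $c'>0$, $g(z)=x$, and $g'(z)=-(I-x^2S)^{-1}x^2$.*

*Proof.* (i) The convex problem defining $E_+$ has a minimizer $g_*$. Its Lagrange multiplier $f\ge0$ is nonzero and satisfies $f=g_*^2Sf$. Thus $f>0$, every constraint is active, and $f$ is a Perron vector. The upper bound on $E_+$ follows by taking $x$ constant. The lower bound follows from (S.1) at an index minimizing $g_*$.

(ii) Let $F=xSx$. Then $\|F\|\le1-c$ and $\|F\|_{2\to\infty}\le Cn^{-1/2}$. Hence $(I-F)^{-1}=I+F(I-F)^{-1}$ is bounded on $\ell^\infty$. Since $x\ge1/z$, the analytic implicit function theorem extends $x$ to a solution on a disc of constant radius about $z$. This solution is positive at real points, which bounds $E_+$. Its derivative at $z$ is the stated negative vector. It therefore has negative imaginary part just above $z$, and equals $g$ by uniqueness. ∎

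### S.2 A Lemma on the Spectral Edge

**Lemma 2.** *Let $S_{ij}=v_{ij}/q^2$. Under the assumptions of Theorem 2 or Theorem 3, $\max_ig_{*,i}=O(1)$.*

We first record the algebra behind $\Delta^*$. Put $w_k=\sqrt{\Delta^*-1}\,\cot(\pi/2^k)$. Then $w_1=0$, and the double-angle formula gives
$$
1+w_k^2-2w_kw_{k-1}=\Delta^*,\qquad k\ge2. \tag{S.3}
$$
For the DCMM, (2.1) says that $w_{K+1}=1$. Hence
$$
\Delta^*=2(1-w_K). \tag{S.4}
$$

For the DCSBM with $K\ge2$, let $\psi(w)=(1+w)/(1+w^2-2ww_{K-1})$. Put $w_\circ=\sqrt2-1$ if $K=2$, and $w_\circ=2w_{K-1}$ if $K\ge3$. Then
$$
\max_{0\le w\le1}\min\{1+w,\psi(w)\}=\psi(w_\circ)=2/\Delta^*. \tag{S.5}
$$
Indeed, $\psi'$ has the sign of $1+2w_{K-1}-2w-w^2$, which settles $K=2$. For $K\ge3$, (2.2) and $s\le w_{K-1}$ give $1/3<w_{K-1}<1/2$. Thus $\psi$ decreases on $[w_\circ,1]$, and $\psi(w_\circ)=1+w_\circ=2/\Delta^*$.

*Proof of Lemma 2.* Write $g=g_*$. After rescaling $S$ by a factor of order one, we may assume that $E_+=2$. Then $\sigma=\min_i\sigma_i\le1$.

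Consider Theorem 2 first. Let $\tilde S$ be the multiple of $P$ with $S_{ij}=\tilde S_{ij}(1-P_{ij})$. For large $n$, its row sums satisfy $\sigma\le d_i\le\Delta\sigma$, for a constant $\Delta<\Delta^*$. Since $\rho\to0$,
$$
r(g^2\tilde S)=1+o(1),\qquad 2-1/g_i\le(\tilde Sg)_i\le2-1/g_i+o(1). \tag{S.6}
$$

Let $\nu_b$ be the probability distribution on nodes proportional to $\omega_j\pi_{j,b}$. Then $\tilde S_{ij}=\sum_{b\le K}d_{ib}\nu_b(j)$, with $d_{ib}\ge0$ and $\sum_bd_{ib}=d_i$. Define
$$
y_b=\sum_j\nu_b(j)g_j,\qquad J_{ab}=\sum_i\nu_a(i)g_i^2d_{ib}.
$$
The $K\times K$ matrix $J$ has the same nonzero eigenvalues as $g^2\tilde S$.

*Step 1: the values $y_b$ have no large gap.* Let $0\le\ell<2/\Delta^*$, and suppose that the vector $f_b=(y_b-\ell)_+$ is nonzero. Some $a$ with $f_a>0$ satisfies $(Jf)_a\le r(J)f_a$. Otherwise $Jf\ge r'f$ for some $r'>r(J)$, which is impossible. Also,
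$$
\sum_bd_{ib}f_b\ge(\tilde Sg)_i-\ell d_i\ge2-1/g_i-\Delta^*\ell .
$$
Multiply by $g_i^2$, average under $\nu_a$, and apply Jensen's inequality. For this $a$, which has $y_a>\ell$, we obtain
$$
(2-\Delta^*\ell)y_a^2-y_a\le(1+o(1))(y_a-\ell). \tag{S.7}
$$

*Step 2: iteration.* Order the values as $y_{(1)}\le\dots\le y_{(K)}$, and put $\ell_k=1/(1-w_k)$. We claim that
$$
y_{(k)}\le\ell_k+o(1)\qquad\text{whenever }k\le K\text{ and }w_k<1. \tag{S.8}
$$
For $k=1$, use (S.7) with $\ell=0$. For $k\ge2$, (S.3) shows that $w_k<1$ is equivalent to $\Delta^*\ell_{k-1}<2$. It also shows that $\ell_k$ is the larger root of
$$
(2-\Delta^*\ell_{k-1})y^2-2y+\ell_{k-1}=0.
$$
Take $\ell=\max(y_{(k-1)},\ell_{k-1})$, which is $\ell_{k-1}+o(1)$ by induction. Either $y_{(k)}\le\ell$, or Step 1 gives $y_{(k)}\le y_a\le\ell_k+o(1)$. This proves (S.8).

*Step 3: the DCMM.* By (S.4) and (S.8), $\max_by_b\le2/\Delta^*+o(1)$. Therefore
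$$
1/g_i\ge2-\Delta\max_by_b\ge2(1-\Delta/\Delta^*)-o(1).
$$
This also covers the DCSBM with $K=1$.

*Step 4: the DCSBM with $K\ge2$.* For $i$ in community $a$, we have $d_{ib}=d_ip_{ab}$ with a stochastic matrix $(p_{ab})$. Hence $(\tilde Sg)_i=d_i\hat y_a$, where $\hat y_a=\sum_bp_{ab}y_b$. Put $w=1-1/y_a$. Applying (S.6) at a node of community $a$ with $g_i\le y_a$ gives
$$
\sigma\hat y_a\le1+w+o(1).
$$

Let $\ell=\max(y_{(K-1)},\ell_{K-1})=\ell_{K-1}+o(1)$. If $y_a\le\ell$, the last bound is at most $1+w_{K-1}+o(1)\le2/\Delta^*+o(1)$.

Otherwise $a$ is the only community with $y_a>\ell$, so $\hat y_a\le\ell+p_{aa}(y_a-\ell)$. By (S.6) and Jensen's inequality,
$$
1+o(1)\ge J_{aa}=p_{aa}\sum_i\nu_a(i)d_ig_i^2\ge p_{aa}\,\frac{2y_a^2-y_a}{\hat y_a}.
$$
Eliminating $p_{aa}$ yields
$$
\hat y_a\le\frac{\ell(2y_a^2-y_a)}{2y_a^2-2y_a+\ell}+o(1)=\psi(w)+o(1).
$$
By (S.5) and $\sigma\le1$, we again have $\sigma\hat y_a\le2/\Delta^*+o(1)$. In both cases, $1/g_i\ge2-\Delta\sigma\hat y_a\ge2(1-\Delta/\Delta^*)-o(1)$.

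*Step 5: Theorem 3.* As in Ajanki et al. (2019), test $\|gSg\|=1$ on the constant vector. By (S.1), this gives $\bar g\le1$.

Under (i), Jensen's inequality gives $\overline{Sg}=2-\overline{1/g}\le1$. Also $S_{ij}\le R\sigma_j/n$ for a constant $R<2$. Thus $(Sg)_i\le R\,\overline{Sg}\le R$, and $g_i\le1/(2-R)$.

Under (ii), Lemma 1 gives $\sigma_i=1+o(1)$ uniformly. Averaging (S.1) gives $\overline{(g-1)^2/g}=o(1)$, so $\overline{|g-1|}=o(1)$ by Cauchy–Schwarz. Since $S_{ij}\le C/n$, we get $(Sg)_i=1+o(1)$ and $g_i=1+o(1)$ uniformly. ∎

### S.3 Proofs of Theorem 1 and Proposition 1

*Step 1: a limiting chain.* Use the numbers $0=w_1<\dots<w_K<1$ from Section S.2, except that $w_K$ is replaced by $w_\circ$ for the DCSBM with $K\ge2$. For $K=1$ the models coincide, and we use the DCMM construction. For small $\gamma>0$, put $z_0=2-\gamma$, $b_1=0$, and
$$
a_k=(1-\gamma)(1-w_k)^2,\qquad b_k=(2-\gamma)w_k(1-w_{k-1}).
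$$
Let $B^0$ be the lower bidiagonal matrix with $B^0_{kk}=a_k$ and $B^0_{k,k-1}=b_k$. The vector $g_k=1/(1-w_k)$ satisfies
$$
1/g_k+(B^0g)_k=z_0,\qquad r(g^2B^0)=1-\gamma. \tag{S.9}
$$

Let $\beta^0$ be the coordinate vector $e_K$ for the DCMM, and the last row of $B^0$ for the DCSBM. As $\gamma\to0$, the row sums of $B^0$ tend to numbers in $[1,\Delta^*]$, by (S.3) and the choice of $w_\circ$. By (S.4) or (S.5),
$$
z_0\sum_l\beta^0_l\Big/\sum_l\beta^0_lg_l\ \to\ \Delta^*. \tag{S.10}
$$

*Step 2: the network.* For small $\delta>0$, let $p_k\propto\delta^{k-1}$ sum to one. Define vectors in $\mathbb R^K$ by
$$
\zeta_k=\delta e_1+\sqrt{a_k/p_k}\;e_k+\frac{b_k}{\sqrt{a_{k-1}p_{k-1}}}\;e_{k-1},
$$
omitting the last term when $k=1$. They are linearly independent. Put $\zeta=\delta e_1+e_K/\sqrt{a_Kp_K}$ for the DCMM, and $\zeta=\zeta_K$ for the DCSBM. All inner products among these vectors are positive. Since $p_{k+1}/p_k=\delta$, as $\delta\to0$,
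$$
B_{kl}:=p_l\,\zeta_k^\top\zeta_l\to B^0_{kl},\qquad \beta_l:=p_l\,\zeta^\top\zeta_l\to\beta^0_l .
$$

For small $\delta$, apply the implicit function theorem to (S.9). On an open interval $I$ containing $z_0$, the equation $1/g+Bg=z$ has a positive decreasing solution $g^\delta(z)$ with $r\{(g^\delta)^2B\}<1$. Moreover, $g^\delta(z_0)\to g$ as $\delta\to0$.

Put $y(z)=\beta^\top g^\delta(z)$. Choose $b>0$ so small that all $z_j=z_0+bx_j$ lie in $I$, and set $h_j=z_j/y(z_j)$.

Let $Z$ be an $n\times K$ matrix with $np_k+O(1)$ *ordinary* rows equal to $\zeta_k$, for each $k$, and $m+2$ *special* rows $h_j\zeta$. Define
$$
P=\rho ZZ^\top .
$$
This is a DCMM because $Z\ge0$. When $\zeta=\zeta_K$, it is a DCSBM with $Q_{kl}=\rho\zeta_k^\top\zeta_l$. Condition (C1) holds, and (C2) holds because $Z^\top Z/n$ has a positive definite limit.

The expected degrees, divided by $n\rho$, converge to $\sum_lB_{kl}$ and $h_j\sum_l\beta_l$. Choose $\gamma$, then $\delta$, then $b$ small enough. Step 1 then gives $\Delta(P)\le\Delta$ for large $n$. These three constants are now fixed.

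*Step 3: the ordinary nodes.* Let $H_0$ be the block of $H$ on the ordinary nodes. Its variance matrix acts on vectors that are constant on communities as a $K\times K$ matrix converging to $B$. For each $z\in I$, (S.1) therefore has such a solution converging to $g^\delta(z)$. The corresponding spectral radius stays below one, since a Perron vector of the reduced matrix lifts to one of the full matrix.

By Lemma 1(ii) and (F1), $z-H_0\succeq cI$ with probability tending to one. For the $j$th special node,
$$
\sum_{i\text{ ordinary}}\mathbb EH_{ji}^2\,(z-H_0)^{-1}_{ii}\to h_jy(z)\quad\text{in probability}. \tag{S.11}
$$

*Step 4: the outliers.* Let $U$ be the span of the indicator vectors of the $K$ ordinary groups. The projections onto $U$ and onto the range of $P$ differ by $O(n^{-1/2})$. The nonzero eigenvalues of $P/q$ tend to $+\infty$, while $\|H\|=O_P(1)$. A Schur complement therefore shows that $\lambda_{K+j}(A/q)$ differs by $o_P(1)$ from the $j$th eigenvalue of the compression of $H$ to $U^\perp$.

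Fix $z\in I$ different from every $z_j$. Within the ordinary coordinates, let $R$ be the inverse of the compression of $z-H_0$ to $U^\perp$, extended by zero. It has bounded norm and differs from $(z-H_0)^{-1}$ by a matrix of rank $K$.

Let $u_j$ be the row of $H$ from the $j$th special node to the ordinary nodes. These rows are independent of each other and of $R$. Given $R$, the variance of $u_j^\top Ru_{j'}$ is $O(q^{-2}+n^{-1})$. By (S.11), the Schur complement on the special nodes satisfies
$$
\big(z\delta_{jj'}-H_{jj'}-u_j^\top Ru_{j'}\big)_{j,j'}\to\operatorname{diag}\{z-h_jy(z)\}
$$
in probability.

The function $z/y(z)$ is strictly increasing. With probability tending to one, the compression of $H$ thus has exactly $\#\{j:z_j>z\}$ eigenvalues above $z$. Taking $z$ on either side of each $z_j$ proves Theorem 1. ∎

*Proof of Proposition 1.* Use the construction with $K=1$ and $x=(1,0,0)$. Then $H_0$ is a centered Erdős–Rényi matrix. Lee and Schnelli (2018, Corollary 2.5 and Lemma 4.1) show that its number of eigenvalues in an interval $\mathcal I$ is $n\tilde\mu(\mathcal I)$, up to an error $\prec1+n|\mathcal I|/q^2$. Here $\tilde\mu$ has a square-root edge.

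The eigenvalues with index near $k=K_{\max}+1$ therefore lie at distance of order $n^{-2/5}$ from the edge. Every interval of length $n^{-3/4}$ there contains of order $n^{1/20}$ eigenvalues. By interlacing, the denominator of $T$ is at most $q\{\lambda_{k-4}(H_0)-\lambda_{k+1}(H_0)\}\le qn^{-3/4}$. By Steps 3 and 4, the numerator is at least $cq$. Thus $T\ge cn^{3/4}$ with probability tending to one.

The numerator of $T_W$ is $O_P(n^{-2/5})$ by eigenvalue rigidity. Any prescribed GOE gap exceeds $n^{-21/20}$ with probability tending to one (Nguyen et al., 2017). Hence $c_\alpha\le n^{2/3}$ for large $n$. ∎

### S.4 A Gaussian Reference Matrix

The assumptions of Theorem 2 imply (C3) with $K_+=K$. By Lemma 2, it remains to prove (2.3) under (C1), (C3), $\rho\ge n^{-1/2+\epsilon}$ and $g_*\le C$.

Choose a constant $t>0$ with $S_{ij}\ge2t/n$, and put $S'_{ij}=S_{ij}-t/n$. Let $H'$ be a symmetric matrix with independent centered Gaussian entries of variances $S'_{ij}$. Take $H'$, $W$ and $H$ independent, and put $H^G=H'+\sqrt tW$. Its off-diagonal variances equal those of $H$. Let $\kappa_k(i,j)$ be the $k$th cumulant of $H_{ij}$, so that $|\kappa_k(i,j)|\le C_k/(nq^{k-2})$.

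**Lemma 3.** *There are a deterministic number $E_*$ and a deterministic real symmetric matrix $M$ with $\|M\|\le C$ that have the following properties. Let $D$ be the diagonal matrix with*
$$
D_i=-\sum_j\kappa_4(i,j)M_{ii}M_{jj}^2, \tag{S.12}
$$
*and let $X_0=\mathbb EA/q+D+H^G$.*

*(a) For deterministic unit $u$ and $n^{-2/3}\le\eta\le1$, we have $u^\top\{(X_0-E_*-\mathrm i\eta)^{-1}-M\}u\prec\sqrt\eta$.*

*(b) Every subsequence has a further subsequence along which $n^{2/3}(\lambda_{K_++j}(X_0)-E_*)_{j\le m+2}$ converges in law to $\tau\mathbf a$, where $\tau\in[c,C]$ is independent of $\mathbf a$.*

*Proof. Step 1: the spectrum of $H'$.* The vector $g_*$ solves (S.1) for $S'$ at $\xi_0=E_+(S)-t\bar g_*$. Since $S'\le(1-c)S$ entrywise, Lemma 1(ii) applies. Let $g(z)$ be the solution for $S'$, and let $f$ be the Perron vector of $g_*^2S$. Then $(I-g_*^2S')f=t\bar fg_*^2$, so $f=-t\bar fg'(\xi_0)$. Averaging gives
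$$
t\int(\xi_0-x)^{-2}\,\bar\mu(dx)=1,\qquad \bar\mu=n^{-1}\textstyle\sum_i\mu_i .
$$

Take $\xi_1$ a small constant below $\xi_0$. Apply (F1) at $\xi_0$ and $\xi_1$, and bound the derivative of the trace by its difference quotient. With high probability,
$$
\lambda_1(H')\le\xi_1-c,\qquad \frac tn\operatorname{tr}(\xi_1-H')^{-2}\ge1+c. \tag{S.13}
$$

*Step 2: removing the large eigenvalues.* Write matrices in two blocks. Block 2 is spanned by the eigenvectors of $P$ whose eigenvalues exceed $L_nq$ in absolute value, and block 1 is its orthogonal complement. The dimension of block 2 is at most $\|P\|_F^2/(L_nq)^2=o(n)$. In this basis $W$ is still a GOE matrix.

Let $\Omega$ be the event that (S.13) holds and $\|H'\|,\|W_{12}\|,\|W_{22}\|\le C$. It has high probability and is independent of $W_{11}$.

For the moment, let $E$ be any bounded number and $D$ any diagonal matrix with $\|D\|\le1/q$. Write $X=\mathbb EA/q+D+H^G$, and define
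$$
R=(X_{22}-E)^{-1},\qquad V=(I,\,-X_{12}R),\qquad Y=X_{11}-\sqrt tW_{11}-X_{12}RX_{21}.
$$
These matrices do not depend on $W_{11}$. On $\Omega$, we have $\|R\|=o(1)$ and $\|Y-H'_{11}\|=o(1)$. By interlacing, $Y$ satisfies (S.13) with a smaller constant. Hence (S.2) defines $\xi\in[\xi_1,C]$ and $\mathcal E$, and (F2) applies to $Y$. Put
$$
\mathcal M=V^\top(Y-\xi)^{-1}V+(0\oplus R).
$$

*Step 3: deterministic parameters.* Map $(E,D)$ to the pair consisting of $\mathbb E(\mathcal E\mid\Omega)$ and the matrix (S.12) formed with $M=\mathbb E(\mathcal M\mid\Omega)$. The second component is $O(q^{-2})$. For a large constant $C_1$ and large $n$, this continuous map sends $\{|E|\le C_1,\ \|D\|\le1/q\}$ into itself. Let $(E_*,D)$ be a Brouwer fixed point.

On $\Omega$, the matrices $R$, $V$ and $Y$ are $Cn^{-1/2}$-Lipschitz, in Frobenius norm, as functions of the underlying standard Gaussian variables. The first expression in (S.2) has derivative at most $-c$ in $\xi$. It follows that $\xi$ and $\mathcal E$ are $C/n$-Lipschitz, and that $u^\top\mathcal Mu$ is $Cn^{-1/2}$-Lipschitz. Lipschitz extension and Gaussian concentration give
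$$
\mathcal E-E_*\prec n^{-1},\qquad u^\top(\mathcal M-M)u\prec n^{-1/2}.
$$

*Step 4: conclusion.* Let $\Pi$ project onto block 1, and let $\hat G=(\hat X-E_*-\mathrm i\eta)^{-1}$ with $\hat X=Y+\sqrt tW_{11}$. Block inversion gives
$$
\tilde G:=(X-E_*-\mathrm i\eta\Pi)^{-1}=V^\top\hat GV+(0\oplus R).
$$
Apply (F2) conditionally on $(H',W_{12},W_{22})$, and use the identity $\|\hat Gv\|^2=\operatorname{Im}(v^\top\hat Gv)/\eta$. This gives $u^\top(\tilde G-M)u\prec\sqrt\eta$ and $\|\tilde Gu\|^2\prec\eta^{-1/2}$.

The true resolvent $G$ satisfies $G-\tilde G=\mathrm i\eta G(I-\Pi)\tilde G$. Thus $\|Gu\|\le2\|\tilde Gu\|$, and $|u^\top(G-\tilde G)u|\le2\eta\|\tilde Gu\|^2$. This proves (a).

For $E=E_*+O(n^{-2/3})$, the block $X_{22}-E$ has exactly $K_+$ positive eigenvalues. Its Schur complement in $X-E$ is $\hat X-E+o(n^{-2/3})$ in norm. Additivity of inertia and (F2) give (b), along any subsequence on which $\tau(Y)$ converges in law. ∎

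### S.5 Proofs of Theorems 2 and 3

We follow the self-consistent comparison method of Knowles and Yin (2017). The matrix $D$ offsets the fourth cumulants, as the moving edge does in Lee and Schnelli (2018).

Let $\epsilon_0=\epsilon/2$, so that $q\ge n^{1/4+\epsilon_0}$, and let $\delta=\epsilon_0/24$. For $0\le\theta\le1$, define
$$
X_\theta=\mathbb EA/q+\sqrt\theta H+\sqrt{1-\theta}\,H^G+(1-\theta^2)D .
$$
Then $X_1=A/q$. Write $G=(X_\theta-z)^{-1}$, $\mathring G=G-M$ and $G_{uv}=u^\top Gv$. We first prove that
$$
\mathring G_{uv}\prec\eta^{3/8},\qquad\operatorname{Im}G_{uv}\prec\eta^{1/2}\qquad(z=E_*+\mathrm i\eta,\ \ n^{-2/3}\le\eta\le1), \tag{S.14}
$$
uniformly in $\theta$ and in deterministic real unit vectors $u,v$. By polarization, it suffices to treat $u=v$. The claim is trivial at $\eta=1$. We lower $\eta$ in finitely many steps, each by a factor of at most $n^\delta$.

*Step 1: a priori bounds.* Suppose that (S.14) holds at $z'=E_*+\mathrm i\eta'$. Let $|z-z'|\le C\eta'$ and $\eta=\operatorname{Im}z\in[n^{-\delta}\eta',\eta']$. The spectral theorem gives
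$$
|G_{uu}(z)-G_{uu}(z')|\le Cn^\delta\operatorname{Im}G_{uu}(z'),\qquad\|G(z)u\|^2\le Cn^{2\delta}\operatorname{Im}G_{uu}(z')/\eta'.
$$
Put $\Psi=\max(\eta,n^{-2/3})^{1/2}$ and $\Lambda=\Psi^{3/4}$. Note that $n\Psi^3\ge1$ and $\Lambda\ge n^{-1/4}$. At $z$, with high probability,
$$
|\mathring G_{uv}|\lesssim\Lambda,\qquad|\operatorname{Im}G_{uv}|\lesssim\Psi,\qquad\|Gu\|\lesssim\Psi^{-1/2}. \tag{S.15}
$$
Here and below, $\lesssim$ hides a factor $Cn^{2\delta}$ for each resolvent factor in the expression being estimated.

Let $x_i=|G_{ui}|$. Since $x_i\lesssim|(Mu)_i|+\Lambda$ and $\|Mu\|\le C$,
$$
\frac1n\sum_ix_i\lesssim\Psi,\qquad\sum_ix_i^2\lesssim\frac1\Psi,\qquad\sum_ix_i^3\lesssim\frac\Lambda\Psi,\qquad\sum_ix_i^4\lesssim1. \tag{S.16}
$$
In particular, these bounds hold for every row of $G$.

*Step 2: the cumulant expansion.* Let $\partial_{ij}$ denote differentiation in the symmetric entry $(i,j)$. For the functions $f$ used below, the cumulant expansion gives $\frac{d}{d\theta}\mathbb Ef(X_\theta)=\mathbb E\mathcal Lf+O(n^{-1})$, where
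$$
\mathcal L=\sum_{k=3}^{k_0}\frac{\theta^{k/2-1}}{2(k-1)!}\sum_{i<j}\kappa_k(i,j)\partial_{ij}^k-2\theta\sum_iD_i\partial_{ii}-\frac12\sum_i\operatorname{Var}(H^G_{ii})\,\partial_{ii}^2 .
$$
To justify the remainder, note that the relevant resolvent entries are $O(n^{2\delta})$. By the resolvent identity, they remain so when one matrix entry changes by $O(1/q)$. Each further order thus gains a factor $n^{4\delta}/q$, and a large fixed $k_0$ suffices. Exceptional events are negligible because $\|G\|\le n$ always.

Write
$$
\kappa_k(i,j)=n^{-\epsilon_0(k-2)}\Lambda^{k-2}c_{ij}/n,\qquad\langle\,\cdot\,\rangle=n^{-1}\sum_{i\ne j}(\,\cdot\,).
$$
The $c_{ij}$ are bounded, real, symmetric and deterministic, with $c_{ii}=0$.

Each $f$ will be a function of certain real statistics $Z$. The chain rule multiplies an $l$th derivative of this function by *terms of type $(k,l)$*,
$$
\Lambda^{k-2}\Big\langle c_{ij}\prod_{s=1}^l\partial_{ij}^{a_s}Z\Big\rangle,\qquad a_s\ge1,\quad\sum_sa_s=k.
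$$
Such a term has at most $2k$ resolvent factors, and $n^{4k\delta-\epsilon_0(k-2)}\le n^{-\epsilon_0/2}$. If the term is $\lesssim1$, its actual coefficient in $\mathcal Lf$ is therefore $O(n^{-\epsilon_0/2})$. We always combine the $D$ term with type $(4,1)$.

*Step 3: proof of (S.14).* Take $f=Z^{2p}$, with $Z=\operatorname{Re}\mathring G_{uu}/\Lambda$ or $Z=\operatorname{Im}G_{uu}/\Psi$. Differentiating the resolvent gives
$$
|\partial_{ij}G_{uu}|\lesssim x_ix_j,\qquad|\partial_{ij}^aG_{uu}|\lesssim x_i^2+x_j^2,\qquad|\operatorname{Im}\partial_{ij}^aG_{uu}|\lesssim\Psi(x_i+x_j).
$$
The $\partial_{ii}^2$ terms have coefficients $\lesssim1/(n\Psi^2)\le n^{-1/3}$. We show that all the other terms are $\lesssim1$. Monomials are listed up to exchanging $i$ and $j$.

**Real part, $l\ge2$.** We need $\langle\prod_s|\partial_{ij}^{a_s}G_{uu}|\rangle\lesssim\Lambda^{l-k+2}$. This follows from (S.16) in each case.

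- If $k\ge l+2$, use $\langle x_i^4\rangle\lesssim1$.
- If $k=l+1$, some $a_s$ equals 1. Use $\langle x_i^3x_j\rangle\lesssim\Lambda$.
- If $k=l\ge3$, use $\langle x_i^3x_j^3\rangle\lesssim\Lambda^2$.

**Imaginary part, $l\ge2$.** The term is $\lesssim\Lambda^{k-2}\sum_ix_i^l$. This is $\lesssim\Lambda^2/\Psi\le1$ unless $(k,l)=(3,2)$.

For type $(3,2)$, it suffices to bound the following two averages by $\Psi^{3/2}$:
$$
\big\langle c_{ij}\operatorname{Im}(G_{ui}G_{uj})\operatorname{Im}(G_{ui}G_{uj}G_{ij})\big\rangle,\qquad\big\langle c_{ij}\operatorname{Im}(G_{ui}G_{uj})\operatorname{Im}(G_{ui}^2G_{jj})\big\rangle .
$$
The first is $\lesssim\Psi\langle x_i^2x_j|G_{ij}|\rangle\lesssim1/(n\Psi)\le\Psi^2$.

In the second, write $G_{jj}=M_{jj}+\mathring G_{jj}$. By (S.15), $|\sum_jc_{ij}M_{jj}G_{uj}|\lesssim\sqrt n$, so the $M_{jj}$ part is $\lesssim n^{-1/2}\le\Psi^{3/2}$. The other part is $\lesssim\Psi\langle x_i^2(\Lambda+x_i)x_j\rangle\lesssim\Lambda\Psi\le\Psi^{3/2}$.

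**Both parts, $l=1$ and $k\ge4$.** Before normalization, terms with $k\ge5$ are $\lesssim\Lambda^3/\Psi\le\Psi$. For $k=4$, the monomials containing $G_{ij}$ contribute $\lesssim\Lambda^2\langle x_i^2|G_{ij}|\rangle\lesssim\Lambda^2\le\Psi$. By (S.12), the remaining monomials and the $D$ term sum to
$$
2\theta\sum_{i,j}\kappa_4(i,j)\,G_{ui}^2\,\big(G_{ii}G_{jj}^2-M_{ii}M_{jj}^2\big).
$$
This again contributes $\lesssim\Lambda^3/\Psi\le\Psi$.

**Both parts, $l=1$ and $k=3$.** We need each average to be $\lesssim1$, with imaginary part $\lesssim\Psi/\Lambda=\Psi^{1/4}$. The monomials are
$$
G_{ui}G_{uj}G_{ij}^2,\qquad G_{ui}^2G_{jj}G_{ij},\qquad G_{ui}G_{ii}G_{jj}G_{uj}.
$$
The first gives $\lesssim1/(n\Psi^2)\le\Psi$. For the second, splitting $G_{jj}$ as above shows that
$$
\Big|\sum_jc_{ij}G_{jj}G_{ij}\Big|\lesssim\sqrt n+\Lambda\sqrt{n/\Psi}\lesssim\sqrt n .
$$
Its average is therefore $\lesssim1/(\sqrt n\,\Psi)\le\Psi^{1/2}$.

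For the third, let $\Gamma=(c_{ij}/n)$, and define $\phi_i=M_{ii}G_{ui}$, $\phi_i^0=M_{ii}(Mu)_i$ and $\phi_i'=\mathring G_{ii}G_{ui}$. The average is $(\phi+\phi')^\top\Gamma(\phi+\phi')$. We have $\|\Gamma\|,\|\phi^0\|\le C$, $\|\phi\|\lesssim\Psi^{-1/2}$ and $\|\phi'\|\lesssim\Psi^{1/4}$. Applying (S.15) to each row of $\Gamma$ gives
$$
\|\Gamma\phi\|\lesssim1,\qquad\|\Gamma(\phi-\phi^0)\|\lesssim\Lambda,\qquad\|\Gamma\operatorname{Im}\phi\|\lesssim\Psi .
$$
The parts containing $\phi'$ are thus $\lesssim\Psi^{1/4}$. Finally, $|\phi^\top\Gamma\phi|\lesssim1+\Lambda\Psi^{-1/2}\lesssim1$ and $|\operatorname{Im}(\phi^\top\Gamma\phi)|\lesssim\Psi^{1/2}$.

Together these bounds give $|\frac d{d\theta}\mathbb EZ^{2p}|\le C_p(1+\mathbb EZ^{2p})$. Lemma 3(a) gives $Z\prec1$ at $\theta=0$. Gronwall's and Markov's inequalities then give $Z\prec1$ for all $\theta$. This completes the induction and proves (S.14).

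*Step 4: comparison of smoothed eigenvalue counts.* Now let $\eta=n^{-2/3-\delta}$ and $E=E_*+O(n^{-2/3})$. By Step 1, (S.15) holds at $E+\mathrm i\eta$ and $E+2\mathrm i\eta$, with $\Psi=n^{-1/3}$ and $\Lambda=n^{-1/4}$.

Let $f$ be a smooth function, with bounded derivatives, of finitely many statistics $Z=\operatorname{Im}\operatorname{tr}\log(X_\theta-z)$ at such points. Then $\partial_{ij}Z=2\operatorname{Im}G_{ij}$ for $i\ne j$, and $\partial_{ii}Z=\operatorname{Im}G_{ii}$. All derivatives of $Z$ are $\lesssim\Psi$, so the $\partial_{ii}^2$ terms are $\lesssim\Psi$. A term of type $(k,l)$ is $\lesssim n\Lambda^{k-2}\Psi^l$. This is at most 1 except for three types.

**Type $(4,1)$.** We have $\partial_{ij}^4Z=-12\operatorname{Im}(G_{ii}^2G_{jj}^2)$, up to terms $\lesssim|G_{ij}|^2$ that contribute $\lesssim\Lambda^2/\Psi$. Up to an error $\lesssim\Lambda\Psi$,
$$
\operatorname{Im}(G_{ii}^2G_{jj}^2)=2M_{ii}M_{jj}^2\operatorname{Im}G_{ii}+2M_{ii}^2M_{jj}\operatorname{Im}G_{jj}.
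$$
By (S.12), the $D$ term cancels the right side exactly. The error contributes $\lesssim n\Lambda^3\Psi\le1$.

**Type $(3,1)$.** We need the averages to be $\lesssim1/\Lambda=n^{1/4}$. The monomials are $G_{ij}^3$ and $G_{ii}G_{jj}G_{ij}$. The first gives $\lesssim\Lambda/\Psi=n^{1/12}$. For the second, write
$$
G_{ii}G_{jj}=G_{ii}M_{jj}+M_{ii}G_{jj}-M_{ii}M_{jj}+\mathring G_{ii}\mathring G_{jj}.
$$
In each of the first three parts, sum first over an index carrying $M$ and use (S.15). The imaginary part is $\lesssim\sqrt n\,\Psi=n^{1/6}$. The last part is $\lesssim\Lambda^2n\Psi=n^{1/6}$.

**Type $(3,2)$.** The product is $\operatorname{Im}G_{ij}\cdot\operatorname{Im}(G_{ii}G_{jj}+G_{ij}^2)$, where the two factors may be evaluated at different points. The $G_{ij}^2$ part has average $\lesssim1$. Replacing $\operatorname{Im}(G_{ii}G_{jj})$ by $M_{jj}\operatorname{Im}G_{ii}+M_{ii}\operatorname{Im}G_{jj}$ costs $\lesssim n\Lambda\Psi^2=n^{1/12}$. Summing over the index carrying $M$ bounds the rest by $\sqrt n\,\Psi^2$.

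We conclude that
$$
\mathbb Ef(X_1)-\mathbb Ef(X_0)\to0. \tag{S.17}
$$

*Step 5: removing the smoothing.* Define
$$
\chi(x)=\frac12+\frac1\pi\Big\{2\arctan\frac x\eta-\arctan\frac x{2\eta}\Big\}.
$$
This function increases from 0 to 1, and $|\chi(x)-\mathbf 1_{x>0}|\le C\eta^3/|x|^3$. Also,
$$
\mathcal N(E):=\operatorname{tr}\chi(X_\theta-E)=n+\{2Z(E+\mathrm i\eta)-Z(E+2\mathrm i\eta)\}/\pi .
$$

Let $N(E)$ be the number of eigenvalues above $E$, and put $\ell=n^{-2/3-\delta/2}$. By (S.14), the eigenvalues farther than $\ell$ from $E$ contribute to $|\mathcal N(E)-N(E)|$ at most
$$
C(\eta/\ell)^3\,n^{-2/3}\operatorname{Im}\operatorname{tr}G(E_*+\mathrm in^{-2/3})\prec(\eta/\ell)^3 .
$$
Hence $N(E+\ell)-o(1)\le\mathcal N(E)\le N(E-\ell)+o(1)$ with high probability.

Let $\varphi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. For fixed $s_j$, put $E_j=E_*+s_jn^{-2/3}$, and apply (S.17) to
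$$
f=\prod_{j\le m+2}\varphi\{\mathcal N(E_j)-K_+-j+1\}.
$$
Up to $o(1)$, $\mathbb Ef(X_\theta)$ lies between the two probabilities $\mathbb P\{\lambda_{K_++j}(X_\theta)\le E_j\mp\ell\text{ for all }j\}$. The limits in Lemma 3(b) have continuous distribution functions, so Lemma 3(b) also holds for $X_1=A/q$.

The quantities $q$, $E_*$ and $\tau$ cancel in $T$. Thus $T$ and $T_W$ have the same continuous limit law. This proves (2.3), and hence Theorems 2 and 3. ∎
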